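\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Hs}{\mathcal H}
\newcommand{\G}{\mathcal G}
\newcommand{\Ir}{\mathcal I}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\dd}{\mathrm d}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\dM}{\dim_{\mathrm M}}
\newcommand{\dR}{\dim_{\mathrm R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Reverse Water-filling for General Stationary Sources\\
under Squared Error on Hilbert Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study optimal reconstructions under squared error for stationary sources with finite second moment and values in a separable Hilbert space. This includes continuous-time sources, whose alphabets are not locally compact. For a Gaussian source, the optimal reconstruction occupies only the band in which the error reaches a water level $\theta$. We prove a nonlinear form of this law for every source in our class. Optimal stationary reconstructions exist, and the covariance operator of the error given the reconstruction is at most $\theta$. The MMSE dimension and the rate-distortion dimension of the reconstruction are at most the multiplicity per letter of the eigenvalue $\theta$. Hence a reconstruction attaining $R(D)>0$ has at most $-2DR'(D+)$ degrees of freedom per letter, and at most $2R'(D)^2/R''(D)$ when $R''(D)$ exists and is positive. For scalar Gaussian sources with a spectral density, the second bound is exact at all but countably many such $D$. For $\R^p$-valued sources we obtain a version of Rose's dichotomy that allows memory: either the reconstruction has dimension less than $p$, or the error is independent white Gaussian noise and the Shannon lower bound is tight.
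\end{abstract}

\section{Introduction}

The least rate at which a stationary source $X=(X_k)_{k\in\Z}$ can be described with mean squared error $D>0$ is measured by the rate-distortion function
\begin{equation}\label{eq:RD}
R(D)=\lim_{n\to\infty}\frac1n\inf\Big\{I(X_1^n;Y_1^n):\ \sum_{k=1}^n\E|X_k-Y_k|^2\le nD\Big\}.
\end{equation}
Two basic questions are whether an optimal reconstruction $Y$ exists and what it looks like.

Csisz\'ar \cite{csiszar} proved existence for the single-letter problem on compact reproduction alphabets, and Rezaei \emph{et al.} \cite{rezaei} treated a relaxed problem on noncompact ones. Zou \emph{et al.} \cite{zou} recently obtained optimizers on the original alphabet when it is locally compact and the distortion is lower semi-continuous and coercive. They also gave a continuous distortion on $\ell^2$, growing at infinity, that has no optimizer. Their work is our starting point. Waveform sources have infinite-dimensional alphabets, so one would like to know what takes the place of local compactness there.

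For Gaussian sources the answer is the reverse water-filling of Kolmogorov and Pinsker \cite{kolmogorov,pinsker,berger}. If $X$ has spectral density $\Psi$, then at slope $-1/(2\theta)$ the error has spectral density $\min(\Psi,\theta)$ and the reconstruction has spectral density $(\Psi-\theta)_+$. The reconstruction thus lives in the band where the error reaches the water level $\theta$. It has finitely many degrees of freedom per unit time, even when the source has infinitely many.

Beyond the Gaussian case, the structural results known to us concern a single letter. Following Fix \cite{fix}, Rose \cite{rose} showed that the optimal reconstruction of a real random variable is discrete unless the Shannon lower bound (SLB) is tight; see also \cite{zou2}. Rose also related the splitting of a reproduction point to the largest eigenvalue of its posterior covariance. Chigirev and Bialek \cite{chigirev} proposed optimal reconstructions as low-dimensional manifold models of data. The single-letter proofs rest on analyticity of the optimality condition, and they do not extend to sources with memory. Finite blocks of an optimal process need not be optimal. Moreover, all finite blocks of a band-limited Gaussian process have densities, so the loss of dimension is invisible in their supports.

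Here we show that the Gaussian picture has a counterpart for every stationary source with finite second moment. The error spectrum is replaced by the covariance operator $\Sigma$ of $X-Y$ \emph{given} $Y$. We prove that $\Sigma\le\theta I$. If $\kappa$ is the multiplicity per letter of the eigenvalue $\theta$, then
\begin{equation}\label{eq:intro}
\text{dimension of }Y\ \le\ \kappa\ \le\ \min\Big\{-2DR'(D),\ \frac{2R'(D)^2}{R''(D)}\Big\},
\end{equation}
where the last expression is written for points at which $R''(D)$ exists and is positive. Dimension may be understood as MMSE dimension \cite{wu} or as rate-distortion dimension \cite{kawabata}. For $\R^p$-valued processes the latter equals the information dimension rate \cite{geiger}. On $\R^p$ we further prove that full dimension forces the SLB to be tight. No density, mixing or ergodicity is assumed. Table~\ref{tab} places these results among the earlier ones.

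\begin{table}[t]
\centering
\caption{Results on optimal reconstructions. ``Structure'' refers to the support or the dimension of the optimizer.}
\label{tab}
\begin{tabular}{lccccc}
\toprule
 & Non-Gaussian & Memory & Beyond local compactness & Structure & Distortion\\
\midrule
Kolmogorov, Pinsker \cite{kolmogorov,pinsker} & no & yes & yes & yes & squared error\\
Rose's dichotomy \cite{rose} & yes & no & no & yes & squared error\\
Zou \emph{et al.} \cite{zou} & yes & no & no & no & two l.s.c.\ classes\\
This paper & yes & yes & yes & yes & squared error\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:main} states the theorems and gives examples on their sharpness, and Section~\ref{sec:disc} lists open questions. Full proofs are in the appendices.

\section{The Problem Setting}\label{sec:setting}

The following assumption is in force unless we say otherwise. Logarithms are natural.

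\begin{assumption}
The source $X=(X_k)_{k\in\Z}$ is stationary, takes values in a separable real Hilbert space $\Hs\ne\{0\}$, and satisfies $\sigma^2:=\E|X_0|^2<\infty$. The distortion is $|x-y|^2$.
\end{assumption}

Then $R$ is finite, convex and nonincreasing on $(0,\infty)$, and it vanishes for $D\ge\sigma^2$. Three cases are of particular interest.
\begin{itemize}
\item \textbf{Vector sources with memory.} Take $\Hs=\R^p$.
\item \textbf{Continuous-time sources.} Take $\Hs=L^2[0,1)$ and let $X_k$ be the $k$th unit segment of a measurable stationary process of finite variance. ``Per letter'' then means ``per unit time''.
\item \textbf{A single random function.} Take the $X_k$ independent with law $\mu$. This is the single-letter problem of \cite{csiszar,zou} on the alphabet $\Hs$.
\end{itemize}

All processes live on a probability space with an invertible measure-preserving shift $T$, enlarged whenever independent noise is needed. A process $A$ is stationary if $A_k=A_0\circ T^k$, and a $\sigma$-field $\G$ is invariant if $T^{-1}\G=\G$. A \emph{reconstruction} is a stationary $\Hs$-valued process $Y$ with $\E|Y_0|^2<\infty$. Its error is $Z=X-Y$. A \emph{quantizer} is a Borel map $q:\Hs\to\Hs$ with finite range, and we write $S_k=q(X_k)$.

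We define information rates through quantization, in the manner of Pinsker \cite{pinsker,gray}. For invariant $\G$, put
\begin{equation}\label{eq:rate}
\Ir_q(\G)=\lim_n\frac1nI(S_1^n;\G)=H(S_0|S_{<0})-H(S_0|S_{<0},\G),\qquad
\Ir(\G)=\sup_q\Ir_q(\G).
\end{equation}
The quantity $\Ir_q(\G)$ increases when $\G$ is enlarged or the partition of $q$ is refined. We write $\Ir(Y)$ for $\Ir(\sigma(Y))$. For every stationary process $A$,
\begin{equation}\label{eq:window}
\Ir_q(\G\vee\sigma(A))=\lim_n\frac1nI(S_1^n;\G,A_1^n).
\end{equation}
Indeed, for $l<k\le n-l$ the chain-rule term $H(S_k|S_1^{k-1},\G,A_1^n)$ lies between $H(S_0|S_{<0},\G,A)$ and $H(S_0|S_{-l}^{-1},\G,A_{-l}^l)$, and the latter tends to the former as $l\to\infty$. In particular $\Ir(Y)\le\liminf_n\frac1nI(X_1^n;Y_1^n)$. Our results therefore also cover reconstructions that attain $R(D)$ with the usual mutual information rate.

\begin{definition}[Optimality at a water level]
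For $\beta>0$ let $F(\beta)=\inf_Y\{\Ir(Y)+\beta\,\E|X_0-Y_0|^2\}$, the infimum being over all reconstructions. A minimizer is called \emph{optimal at level} $\theta=1/(2\beta)$.
\end{definition}

Fix an orthonormal basis $(e_a)$ of $\Hs$. An $\Hs$-valued process then has real coordinates indexed by $i=(k,a)$. We use $j,k,l$ for times and $i,i'$ for coordinates. Let $N=(N_i)$ be independent standard normal variables, independent of $(X,Y)$. Write $\mmse(W|\G)=\E|W-\E[W|\G]|^2$.

\begin{definition}[Dimension per letter]
Let $V^t=(\sqrt t\,Y_i+N_i)_i$ be the noisy observation of the whole process $Y$, and let $m(t)=\mmse(Y_0|V^t)$. Let $R_Y$ be the function \eqref{eq:RD} for the source $Y$. The upper \emph{MMSE dimension} and the upper \emph{rate-distortion dimension} of $Y$ are
\[
\dM Y=\limsup_{t\to\infty}t\,m(t),\qquad
\dR Y=\limsup_{\varepsilon\downarrow0}\frac{2R_Y(\varepsilon)}{\log(1/\varepsilon)}.
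\]
\end{definition}

Both dimensions are at most $p$ when $\Hs=\R^p$. For a general process in infinite dimensions, both may be infinite.

\section{Main Results}\label{sec:main}

\subsection{Existence without local compactness}

\begin{theorem}\label{thm:exist}
For every $D>0$,
\[
R(D)=\min\{\Ir(Y):\ \E|X_0-Y_0|^2\le D\}.
\]
For every $\beta>0$, the joint laws of any minimizing sequence for $F(\beta)$ are tight on $(\Hs\times\Hs)^\Z$, and each of their cluster points is optimal. In particular $F(\beta)$ is attained.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:exist}.
\end{proof}

Process formulas of this kind go back to \cite{gno}, and we include the proof for completeness. The theorem gives $F(\beta)=\inf_{D>0}\{R(D)+\beta D\}$. So an optimal reconstruction with distortion $D>0$ has rate $R(D)$. Conversely, suppose $Y$ attains $R(D)>0$. Then $R'(D+)<0$, and $Y$ is optimal for $\beta=-R'(D+)$, with distortion exactly $D$.

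\begin{remark}
Consider block codes whose distortions tend to $D>0$ and whose rates tend to $R(D)>0$. Applied to consecutive blocks with a random offset, they form a minimizing sequence (Appendix~\ref{app:exist}, Step~1). The results below thus describe every limit process of such codes.
\end{remark}

\subsection{The water level and the dimension of the reconstruction}

A random bounded operator $B$ on $\ell^2(\Z;\Hs)$ is \emph{stationary} if its blocks satisfy $B_{j+1,k+1}=B_{jk}\circ T$. For stationary $B\ge0$, the \emph{trace per letter} is $\tau(B)=\E\tr B_{00}$. For finitely supported $h\in\ell^2(\Z;\Hs)$, write $\ip hZ=\sum_k\ip{h_k}{Z_k}$.

\begin{theorem}[Reverse water-filling]\label{thm:main}
Let $Y$ be optimal at level $\theta$, and let $D=\E|Z_0|^2$.
\begin{enumerate}
\item[(a)] For every finitely supported $h$, almost surely
\[
\E\big[e^{\ip hZ}\,\big|\,Y\big]\le e^{\theta|h|^2/2}.
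\]
Hence $\E[Z_0|Y]=0$, and $\Sigma_{ii'}=\E[Z_iZ_{i'}|Y]$ defines a stationary operator with $0\le\Sigma\le\theta I$.
\item[(b)] Let $P$ be the orthogonal projection onto $\ker(\theta I-\Sigma)$, and let $\kappa=\tau(P)$. Then
\[
\dR Y\le\dM Y\le\kappa\le D/\theta .
\]
\item[(c)] If $\kappa>0$, then for $0<\theta'<\theta$,
\[
R\big(D-\kappa(\theta-\theta')\big)\le R(D)+\frac\kappa2\log\frac\theta{\theta'}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
The full proof is in Appendix~\ref{app:main}. The main part is (b). Replacing $Y$ by its estimate from $V^t$ costs distortion $m(t)$, so by optimality it saves rate at most $m(t)/(2\theta)$. Thus $X$ carries little information about the fine structure of $Y$. On the other hand, $X$ is an unbiased estimate of $Y$. A Cram\'er--Rao argument then forces the error variance to be at least $\theta$, on average over the directions in which $Y$ varies at small scales. By (a) it equals $\theta$ in all of them. To carry this out for processes, we approximate the error by martingale differences and control the remainder with the I-MMSE identity.
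\end{proof}

\begin{remark}
For a single letter, (a) restates Csisz\'ar's optimality condition \cite{csiszar}, and $\Sigma\le\theta I$ is Rose's stability criterion \cite{rose}. Martingale approximation is due to Gordin \cite{gordin}. Part (c) uses a Gaussian refinement channel, a device familiar from \cite{lastras}.
\end{remark}

The dimension can now be bounded by the rate-distortion curve alone. In addition, the two Gaussian water-filling formulas hold in general as inequalities.

\begin{corollary}\label{cor}
\leavevmode
\begin{enumerate}
\item[(i)] If $D>0$ and $Y$ attains $R(D)>0$, then $\dM Y\le-2DR'(D+)$. If $R''(D)$ exists and is positive, then also $\dM Y\le 2R'(D)^2/R''(D)$.
\item[(ii)] For each $\theta>0$ choose a reconstruction optimal at level $\theta$, with rate $R_\theta$, distortion $D_\theta$ and multiplicity $\kappa_\theta$. If $\theta\mapsto\kappa_\theta$ is measurable, then
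\[
D_\theta\ge\int_0^\theta\kappa_v\,\dd v,\qquad
R_\theta\ge\int_\theta^\infty\frac{\kappa_v}{2v}\,\dd v .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

\subsection{Rose's dichotomy for sources with memory}

\begin{theorem}\label{thm:rose}
Let $\Hs=\R^p$ and let $Y$ be optimal at level $\theta$, with distortion $D$. At least one of the following holds.
\begin{enumerate}
\item $\dM Y<p$.
\item The errors $Z_k$ are i.i.d.\ $\mathcal N(0,\theta I_p)$, and $Z$ is independent of $Y$. In this case $D=p\theta$ and $R(D)$ equals the SLB $\bar h(X)-\frac p2\log(2\pi eD/p)$, where $\bar h$ is the differential entropy rate.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:rose}.
\end{proof}

In the first case $\bar h(Y)=-\infty$, since otherwise the SLB for $Y$ would give $\dR Y=p$. So, unless the SLB for $X$ is tight, every optimal reconstruction is a singular process in this sense.

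\subsection{Memoryless sources and sharpness}

For a single letter, the loss of dimension is visible in the support. The Heine--Borel property, which \cite{zou} requires of the alphabet, then holds automatically on the part of the alphabet that is used.

\begin{theorem}\label{thm:iid}
Let $\mu\in\mathcal P(\Hs)$ have finite second moment, and let $\beta=1/(2\theta)>0$. The functional
\[
J_\beta(\nu)=-\int\log\Phi_\nu\,\dd\mu,\qquad \Phi_\nu(x)=\int e^{-\beta|x-y|^2}\nu(\dd y),
\]
attains its infimum on $\mathcal P(\Hs)$. Let $\nu$ be any minimizer, and put $\pi_y(\dd x)=e^{-\beta|x-y|^2}\mu(\dd x)/\Phi_\nu(x)$. Then closed bounded subsets of $\operatorname{supp}\nu$ are compact. Near each of its points $y$, the support lies in a real-analytic manifold of finite dimension $k(y)$, where $k(y)$ is the multiplicity of $\theta$ as an eigenvalue of the covariance of $\pi_y$. Finally, $\int k\,\dd\nu\le D/\theta$, where $D=\iint|x-y|^2\pi_y(\dd x)\nu(\dd y)$.
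\end{theorem}

\begin{proof}
See Appendix~\ref{app:iid}.
\end{proof}

The next three examples are verified in Appendix~\ref{app:ex}.

\begin{example}[The bounds are attained]\label{ex:gauss}
Let $X$ be a centered real Gaussian sequence with spectral density $\Psi$ on $[-\frac12,\frac12]$. The classical reconstruction has
\[
\dM Y=\operatorname{Leb}\{\Psi>\theta\},\qquad \kappa=\operatorname{Leb}\{\Psi\ge\theta\}.
\]
For all but countably many $\theta$ with positive rate, both numbers equal $2R'(D)^2/R''(D)$. They also equal $D/\theta$ if $\Psi$ vanishes outside $\{\Psi>\theta\}$. Both inequalities in Corollary~\ref{cor}(ii) are equalities. Every dimension in $(0,1)$ occurs with a non-tight SLB, so the first alternative of Theorem~\ref{thm:rose} cannot be strengthened to discreteness. If $\Psi\equiv\theta$, then $\dM Y=0<\kappa=1$.
\end{example}

\begin{example}[Conditioning on $Y$ is essential]\label{ex:circle}
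Let the $X_k$ be i.i.d.\ uniform on the unit circle in $\R^2$, and let $\theta<\frac12$. There is an optimal $Y$ that is i.i.d.\ uniform on a circle, and $\dM Y=\kappa=1$. The unconditional error spectrum lies strictly below $\theta$, and the spectrum of $Y$ has full rank at every frequency. The role of the band is played by the tangent lines to the circle.
\end{example}

\begin{example}[The choice of distortion is essential]\label{ex:abs}
Under the distortion $|x-y|$, for every $\beta>0$ there is an i.i.d.\ source on $[-1,1]$ with an optimal reconstruction at slope $-\beta$ that is i.i.d.\ uniform on $[-1,1]$. Its dimension is $1$, while $\beta D\le2\beta$. Hence no bound of the form $\dM Y\le C\beta D$ holds for absolute error.
\end{example}

\section{Discussion and Future Work}\label{sec:disc}

Under squared error, a Hilbert alphabet need not be locally compact for optimal reconstructions to exist. Optimality itself confines the reconstruction to finitely many degrees of freedom per letter. Their number is limited by the directions in which the conditional error variance reaches the water level.

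Our results give only upper bounds on the dimension, and Example~\ref{ex:gauss} shows that $\dM Y<\kappa$ can occur at a critical level. We do not know whether equality holds for almost every $\theta$. It would also be interesting to treat random fields and Bregman distortions such as the Itakura--Saito distortion. Example~\ref{ex:abs} shows that an extension to the general distortions of \cite{zou} would have to take a different form.

\appendices

\section{Proof of Theorem~\ref{thm:exist}}\label{app:exist}

Throughout the appendices, $\|W\|_2=(\E|W|^2)^{1/2}$.

\medskip\noindent\textbf{Step 1: The infimum equals $R(D)$.}
Take an admissible $n$-block channel in \eqref{eq:RD}, with mutual information $I_n$. Apply it independently to consecutive blocks, with a uniform offset independent of $X$. This gives a reconstruction $Y$ of distortion at most $D$. Conditioning on the offset, and using that the channel is memoryless across blocks, we get $I(X;Y_1^l)\le(l/n+2)I_n$. So $\Ir(Y)\le I_n/n$ by \eqref{eq:window}.

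Conversely, let $Y$ have distortion at most $D$, and choose $q$ with $\|X_0-S_0\|_2\le\varepsilon$. Follow the map $X_1^n\mapsto S_1^n$ by the channel $P_{Y_1^n|S_1^n}$. The result has information at most $I(S_1^n;Y_1^n)$ and distortion per letter at most $(\sqrt D+2\varepsilon)^2$. Thus $R((\sqrt D+2\varepsilon)^2)\le\Ir(Y)$. Continuity of $R$ gives $R(D)\le\Ir(Y)$.

\medskip\noindent\textbf{Step 2: Tightness.}
For a reconstruction $Y$, put $Y_k'=\E[X_k|Y]$. Then $\Ir(Y')\le\Ir(Y)$ and
\[
\E|X_0-Y_0|^2=\E|X_0-Y_0'|^2+\E|Y_0-Y_0'|^2 .
\]
Every fixed orthogonal projection $\Pi$ of $\Hs$ satisfies $\E|\Pi Y_0'|^2\le\E|\Pi X_0|^2$. Apply this to the identity and to the projections onto the tails of the basis. It follows that the laws of all possible $Y_0'$ form a tight family. By stationarity, so do the laws of $(X,Y')$.

In the constrained problem we simply replace $Y$ by $Y'$. Along a minimizing sequence for $F(\beta)$ we have $\E|Y_0-Y_0'|^2\to0$, so the original sequence is tight as well.

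\medskip\noindent\textbf{Step 3: Lower semi-continuity.}
Weak limits are stationary and have the same $X$-marginal, and the distortion is weakly lower semi-continuous. Since the $X$-marginal is fixed, Lusin's theorem shows that the laws of $(S_1^n,Y_1^n)$ also converge weakly. Mutual information is weakly lower semi-continuous, so $H(S_1^n|Y_1^n)$ is upper semi-continuous. By subadditivity and \eqref{eq:window},
\[
\Ir_q(Y)=H(S_0|S_{<0})-\inf_n\frac1nH(S_1^n|Y_1^n).
\]
Hence each $\Ir_q$, and therefore $\Ir$, is lower semi-continuous. Prokhorov's theorem completes the proof.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Note that $\Ir(Y)\le F(\beta)<\infty$. We use optimality in the following form. If $\G$ is invariant and $Y'$ is a $\G$-measurable reconstruction, then
\begin{equation}\label{eq:opt}
\Ir(\G)-\Ir(Y)\ge\frac{D-\E|X_0-Y_0'|^2}{2\theta}.
\end{equation}
Two properties of $\tau$ follow from stationarity. First, $\tau(B^*B)=\tau(BB^*)$, because $\E\|B_{k0}\|_{\rm HS}^2=\E\|B_{0,-k}\|_{\rm HS}^2$. Second, $B\ge0$ and $\tau(B)=0$ imply $B=0$ a.s., because all diagonal entries then vanish.

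\medskip\noindent\textbf{Step 1: The water level.}
Fix a finitely supported $h$, an event $E\in\sigma(Y)$ and $K>0$. Put
\[
\psi=\ip hZ-\theta|h|^2/2,\qquad w=\mathbf 1_E\,e^{\min(\psi,K)} .
\]
For small $s>0$, let the $A_k$ be conditionally independent given $(X,Y)$, and Bernoulli with means $s\,w\circ T^k$. Compare them with independent Bernoulli variables of means $s\mathbf 1_E\circ T^k$, whose law depends only on $Y$. Since $w$ is bounded, this gives
\[
\frac1nI(X;A_1^n|Y)\le s\,\E[w\log w-w+\mathbf 1_E]+O(s^2),
\]
uniformly in $n$. By \eqref{eq:window}, the right side also bounds $\Ir(\sigma(Y,A))-\Ir(Y)$.

Let $Y_k'=Y_k+\theta\sum_jh_jA_{k-j}$. By stationarity,
\[
\E|X_0-Y_0'|^2=D-2\theta s\,\E[w\ip hZ]+\theta^2s|h|^2\,\E w+O(s^2)=D-2\theta s\,\E[w\psi]+O(s^2).
\]
Insert this in \eqref{eq:opt} and let $s\downarrow0$. We get $\E[w\log w-w+\mathbf 1_E]\ge\E[w\psi]$. As $w\log w\le w\psi$, it follows that $\E w\le\Pr(E)$. Letting $K\to\infty$ proves the inequality in (a).

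Apply that inequality to rational multiples of countably many $h$, and expand at zero. This gives $\E[Z_0|Y]=0$ and $0\le\Sigma\le\theta I$. The projection $P$ is the strong limit of $(\Sigma/\theta)^n$, so it is measurable and stationary. Since $\theta P\le\Sigma$ and $\tau(\Sigma)=D$, we have $\kappa\le D/\theta$.

\medskip\noindent\textbf{Step 2: The remote past does not predict the error.}
Fix $q$ and let $\G=\bigcap_L\sigma(Y,S_{<-L})$. This $\sigma$-field is invariant, and $\sigma(Y)\subset\G\subset\sigma(Y,S_{<0})$. By \eqref{eq:rate}, $\Ir_{q'}(\G)=\Ir_{q'}(Y)$ for every refinement $q'$ of $q$. So $\Ir(\G)=\Ir(Y)$. Taking $Y_k'=Y_k+\E[Z_k|\G]$ in \eqref{eq:opt} gives $\E[Z_0|\G]=0$. By reverse martingale convergence,
\begin{equation}\label{eq:tail}
\big\|\E[Z_0|Y,S_{<-L}]\big\|_2\to0\qquad(L\to\infty).
\end{equation}

\medskip\noindent\textbf{Step 3: Blurring the reconstruction.}
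Suppressing the dependence on $t$, set
\[
\bar Y_k=\E[Y_k|V^t],\qquad \xi_k=\sqrt t\,(Y_k-\bar Y_k),\qquad U_k=\sqrt t\,\E[\xi_k|X,V^t].
\]
Let $u(t)=m(t)-\mmse(Y_0|X,V^t)$. Then $\E|\xi_0|^2=tm(t)$ and $\E|U_0|^2=t^2u(t)$. Both $m$ and $m-u$ are nonincreasing. In coordinates,
\begin{equation}\label{eq:xi}
\xi_i=\E[N_i|V^t]-N_i ,
\end{equation}
so every moment of $\xi_i$ is bounded uniformly in $t$. From $\E[Z_0|Y,N]=0$ we get $\bar Y_0=\E[X_0|V^t]$ and
\begin{equation}\label{eq:CS}
\E|X_0-\bar Y_0|^2=D+m(t)\le\sigma^2,\qquad \E\ip{U_0}{X_0-\bar Y_0}=tm(t).
\end{equation}

We shall also use that, for $f\in L^2(\sigma(X,Y))$ and any $\sigma$-field $\mathcal F\subset\sigma(X)$,
\begin{equation}\label{eq:conv}
\E[f|V^t,\mathcal F]\to\E[f|Y,\mathcal F]\quad\text{in }L^2\qquad(t\to\infty).
\end{equation}
Since $N$ is independent of $(X,Y)$, it suffices to prove this for $f$ measurable with respect to $(Y,\mathcal F)$. By density, we may take $f$ to be a bounded $\mathcal F$-measurable function times a bounded continuous function of finitely many $Y_i$. The claim then follows from $V^t_i/\sqrt t\to Y_i$.

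The I-MMSE identity \cite{gsv} says that a square-integrable random vector $W$, with independent standard Gaussian noise $N$, satisfies
\[
I(W;\sqrt t\,W+N)=\frac12\int_0^t\mmse(W|\sqrt s\,W+N)\,\dd s .
\]
It extends to Hilbert-valued $W$ by taking finitely many coordinates and using martingale and dominated convergence. Apply it to $W=Y_1^n$, with and without conditioning on $S_1^n$, and subtract:
\[
I\big(S_1^n;(V^t)_1^n\big)=\frac12\int_0^t\sum_{k=1}^n\Big[\mmse\big(Y_k|(V^s)_1^n\big)-\mmse\big(Y_k|(V^s)_1^n,S_1^n\big)\Big]\dd s .
\]
Divide by $n$. By \eqref{eq:window}, martingale convergence and dominated convergence,
\[
\Ir_q(V^t)=\frac12\int_0^t\big[m(s)-\mmse(Y_0|V^s,S)\big]\,\dd s .
\]
The integrand is at most $u(s)$. It increases to $u(s)$ along refining quantizers that generate the Borel sets. Hence $\Ir(V^t)=\frac12\int_0^tu$.

Data processing gives $\Ir(V^s)\le\Ir(Y)$ for all $s$. Applying \eqref{eq:opt} with $Y'=\bar Y$, we obtain
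\begin{equation}\label{eq:g}
g(t):=\int_t^\infty u(s)\,\dd s\le2\big[\Ir(Y)-\Ir(V^t)\big]\le\frac{m(t)}\theta .
\end{equation}
The difference $\Ir_q(Y)-\Ir_q(V^t)=\lim_n\frac1nI(S_1^n;Y|V^t)$ increases under refinement of $q$, with limit $\Ir(Y)-\Ir(V^t)$. So for every $q$,
\begin{equation}\label{eq:onestep}
I(S_0;Y|V^t,S_{<0})=\Ir_q(Y)-\Ir_q(V^t)\le\frac{m(t)}{2\theta}.
\end{equation}

\medskip\noindent\textbf{Step 4: Choosing the noise levels.}
By \eqref{eq:CS} and Cauchy--Schwarz, $m^2\le\sigma^2u$. With \eqref{eq:g} this yields $\theta^2g^2\le-\sigma^2g'$ almost everywhere. Integrating the derivative of $1/g$ where $g>0$, we get $g(t)\le\sigma^2/(\theta^2t)$. Therefore, for $0<\eta<1$, every interval $[\eta t,t]$ contains a point $t'$ with
\[
t'^2u(t')\le\frac{\sigma^2}{\theta^2\eta(1-\eta)},\qquad t'm(t')\ge\eta\,tm(t).
\]
Also, $tm(t)$ is bounded along any sequence on which $t^2u(t)$ is bounded. Since $\eta$ may be taken close to $1$, the bound $\dM Y\le\kappa$ reduces to the following claim:
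\begin{equation}\label{eq:claim}
\text{if $t\to\infty$ along a sequence with $\|U_0\|_2\le K$ and $tm(t)\to d\in(0,\infty)$, then $d\le\kappa$.}
\end{equation}
In Steps 5--7, limits in $t$ are taken along this sequence.

\medskip\noindent\textbf{Step 5: The tangent operator.}
After passing to a subsequence, $\E[\xi_i\xi_{i'}|Y]$ converges weakly in $L^2$ to a $\sigma(Y)$-measurable variable $M_{ii'}$, for all $i,i'$. Since $\xi$ is a function of $(Y,N)$,
\begin{equation}\label{eq:M}
\E[f\,\xi_i\xi_{i'}]\to\E[fM_{ii'}]\qquad\text{for all }f\in L^2(\sigma(X,Y)).
\end{equation}
The matrix $M$ is stationary and positive semidefinite. Let $h$ have finitely many nonzero coordinates, let $E\in\sigma(Y)$, and put $\varphi_t=\Pr(E|V^t)$. By \eqref{eq:xi},
\[
\E[\varphi_t\ip h\xi^2]\le\E[\varphi_t\ip hN^2].
\]
By \eqref{eq:conv}, $\varphi_t\to\mathbf 1_E$ in $L^2$. Hence $\E[\mathbf 1_E\ip h{Mh}]\le\Pr(E)|h|^2$. Summing finitely many diagonal entries in \eqref{eq:M} bounds the trace. Altogether,
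\begin{equation}\label{eq:Mb}
0\le M\le I,\qquad\tau(M)\le d .
\end{equation}

\medskip\noindent\textbf{Step 6: Martingale approximation of the error.}
Fix $\varepsilon>0$. Choose $q$ with values in the span of finitely many basis vectors and with $\|X_0-S_0\|_2\le\varepsilon/2$. By \eqref{eq:tail}, choose $L$ with $\|\E[Z_0|Y,S_{<-L}]\|_2\le\varepsilon/2$. Put $\tilde Z_k=S_k-\E[S_k|Y,S_{<k-L}]$. Then
\[
Z_0-\tilde Z_0=(X_0-S_0)-\E[X_0-S_0|Y,S_{<-L}]+\E[Z_0|Y,S_{<-L}],
\]
so $\|Z_0-\tilde Z_0\|_2\le\varepsilon$. Define random vectors $\Delta^{(l)}\in\ell^2(\Z;\Hs)$ by
\[
\Delta^{(l)}_k=\E[S_k|Y,S_{\le l}]-\E[S_k|Y,S_{<l}]\quad(l\le k\le l+L),
\]
and $\Delta^{(l)}_k=0$ for other $k$. Write $\Delta=\Delta^{(0)}$. We have $\tilde Z=\sum_l\Delta^{(l)}$, and the summands are martingale differences given $Y$. Thus the conditional covariance $\tilde\Sigma$ of $\tilde Z$ given $Y$ is the bounded operator with
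\[
\ip h{\tilde\Sigma h}=\sum_l\E\big[\ip h{\Delta^{(l)}}^2\,\big|\,Y\big].
\]
Since $M$ is $\sigma(Y)$-measurable, stationarity gives
\[
\tau(M^{1/2}\tilde\Sigma M^{1/2})=\sum_l\E\big|(M^{1/2}\Delta^{(l)})_0\big|^2=\sum_l\E\big|(M^{1/2}\Delta)_{-l}\big|^2=\E\ip\Delta{M\Delta}.
\]
Let $C\le2\Sigma+2\tilde\Sigma$ be the conditional covariance of $Z-\tilde Z$ given $Y$. Then $\tilde\Sigma\le(1+\varepsilon)\Sigma+(1+\varepsilon^{-1})C$, and
\[
\tau(M^{1/2}CM^{1/2})=\tau(C^{1/2}MC^{1/2})\le\tau(C)\le\varepsilon^2 .
\]
Therefore
\begin{equation}\label{eq:approx}
\E\ip\Delta{M\Delta}\le(1+\varepsilon)\,\tau(M^{1/2}\Sigma M^{1/2})+\varepsilon+\varepsilon^2 .
\end{equation}

\medskip\noindent\textbf{Step 7: A Cram\'er--Rao inequality.}
For $0\le k\le L$, let $\Delta^t_k=\E[S_k|V^t,S_{\le0}]-\E[S_k|V^t,S_{<0}]$, and set
\[
\Gamma=\sum_{k=0}^L\ip{\xi_k}{\Delta^t_k}.
\]
We bound $\E\Gamma$ from below and from above. Shifting the $k$th term by $-k$ and telescoping gives
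\[
\E\Gamma=\E\big\langle\xi_0,\ S_0-\E[S_0|V^t,S_{<-L}]\big\rangle=\E\ip{\xi_0}{X_0-\bar Y_0-r_t},
\]
where $r_t=X_0-\bar Y_0-S_0+\E[S_0|V^t,S_{<-L}]$. The vector $r_t$ is a function of $(X,V^t)$, and $r_t\to Z_0-\tilde Z_0$ in $L^2$ by \eqref{eq:conv}. Using \eqref{eq:CS},
\begin{equation}\label{eq:low}
\sqrt t\,\E\Gamma=tm(t)-\E\ip{U_0}{r_t}\ge d-K\varepsilon-o(1).
\end{equation}

For $x$ in the finite range of $q$, let
\[
\pi(x)=\Pr(S_0=x|Y,V^t,S_{<0})=\Pr(S_0=x|Y,S_{<0}),\qquad \pi_t(x)=\Pr(S_0=x|V^t,S_{<0}).
\]
We may write $\Delta_k^t=\delta_k(S_0)$, where the $\delta_k(x)$ are uniformly bounded functions of $(V^t,S_{<0})$, with values in the span of the range of $q$, and $\sum_x\pi_t(x)\delta_k(x)=0$. Put $\gamma(x)=\sum_k\ip{\xi_k}{\delta_k(x)}$. Then $\Gamma=\gamma(S_0)$, and
\[
\E\Gamma=\E\sum_x\big(\pi(x)-\pi_t(x)\big)\gamma(x).
\]
The elementary inequality $3(v-1)^2\le(2v+4)(v\log v-v+1)$ for $v\ge0$ \cite{kemperman}, together with \eqref{eq:onestep}, gives
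\[
\E\sum_x\frac{3(\pi(x)-\pi_t(x))^2}{\pi(x)+2\pi_t(x)}\le2I(S_0;Y|V^t,S_{<0})\le\frac{m(t)}\theta ,
\]
where $0/0=0$. By Cauchy--Schwarz,
\begin{equation}\label{eq:up}
(\sqrt t\,\E\Gamma)^2\le\frac{tm(t)}\theta\;\E\sum_x\frac{\pi(x)+2\pi_t(x)}3\,\gamma(x)^2 .
\end{equation}
Each $\gamma(x)$ involves a fixed finite set of coordinates of $\xi$, so it is bounded in $L^4$. By \eqref{eq:conv}, $\pi_t\to\pi$ and $\Delta^t_k\to\Delta_k$ boundedly in probability. The last expectation in \eqref{eq:up} is therefore
\[
\E\Gamma^2+o(1)=\E\Big(\sum_{k=0}^L\ip{\xi_k}{\Delta_k}\Big)^2+o(1),
\]
which tends to $\E\ip\Delta{M\Delta}$ by \eqref{eq:M}.

Combine \eqref{eq:approx}, \eqref{eq:low} and \eqref{eq:up}, and let $\varepsilon\downarrow0$. The operator $M$ does not depend on $\varepsilon$, so $d^2\le(d/\theta)\,\tau(M^{1/2}\Sigma M^{1/2})$. With (a) and \eqref{eq:Mb}, this gives
\[
\theta d\le\tau(M^{1/2}\Sigma M^{1/2})\le\theta\,\tau(M)\le\theta d .
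\]
Hence $\tau(M)=d$ and $\tau\big(M^{1/2}(\theta I-\Sigma)M^{1/2}\big)=0$. The range of $M^{1/2}$ thus lies in $\ker(\theta I-\Sigma)$ almost surely. It follows that $M=PMP\le P$, and so $d\le\kappa$. This proves \eqref{eq:claim}, and with it $\dM Y\le\kappa$.

\medskip\noindent\textbf{Step 8: The rate-distortion dimension.}
Use the test channel $Y_1^n\mapsto\E[Y_1^n|(V^t)_1^n]$. By the I-MMSE identity and the limits in Step 3, $R_Y(\varepsilon)\le\frac12\int_0^tm$ whenever $\varepsilon>m(t)$. For small $\varepsilon$ we may take $t=(\kappa+1)/\varepsilon$. This gives $2R_Y(\varepsilon)\le(\dM Y+o(1))\log(1/\varepsilon)$ and completes (b).

\medskip\noindent\textbf{Step 9: Lowering the water level.}
Since $\Sigma\le\theta I$, the series $W_i=\sum_{i'}P_{ii'}Z_{i'}$ converges in $L^2$. We write $W=PZ$. Given $Y$, the covariance of $W$ and its cross-covariance with $Z$ both equal $\theta P$. Let $s=1/\theta'-1/\theta$ and $A=\sqrt s\,W+N$. Defined in the same way, $PA=\sqrt s\,W+PN$ is a stationary function of $(Y,A)$, and $\E|(PA)_0|^2=(1+s\theta)\kappa$. For $Y'=Y+\sqrt s\,\theta'PA$, we compute
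\[
\E|X_0-Y_0'|^2=D-2s\theta'\theta\kappa+s\theta'^2(1+s\theta)\kappa=D-\kappa(\theta-\theta').
\]

Let $P_n$ be the compression of $P$ to the times $1,\dots,n$. Gaussian inputs maximize information for a given covariance, so
\[
I(X;A_1^n|Y)\le\tfrac12\,\E\tr\log(I+s\theta P_n).
\]
We have $\E\tr P_n=n\kappa$. Since $\sum_k\E\|P_{0k}\|^2_{\rm HS}=\kappa<\infty$, we also have
\[
\E\tr(P_n-P_n^2)=\sum_{j=1}^n\ \sum_{k\notin[1,n]}\E\|P_{jk}\|_{\rm HS}^2=o(n).
\]
For $c>0$ the function $\log(1+cv)+c^2v^2/2$ is convex on $[0,1]$. Hence $\log(1+cv)\le v\log(1+c)+\frac{c^2}2(v-v^2)$ there. Apply this to the eigenvalues of $P_n$ with $c=s\theta$, and use \eqref{eq:window}:
\[
\Ir(Y')\le\Ir(Y)+\frac\kappa2\log(1+s\theta)=R(D)+\frac\kappa2\log\frac\theta{\theta'} .
\]
The distortion of $Y'$ is at least $\kappa\theta'>0$, so Theorem~\ref{thm:exist} gives (c).\qed

\section{Proof of Corollary~\ref{cor}}\label{app:cor}

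(i) The reconstruction $Y$ is optimal at level $\theta=-1/(2R'(D+))$, so the first bound is Theorem~\ref{thm:main}(b). For the second we may assume $\kappa>0$. Put $x=\kappa(\theta-\theta')$ in Theorem~\ref{thm:main}(c):
\[
R(D-x)-R(D)\le-\frac\kappa2\log\Big(1-\frac x{\kappa\theta}\Big)=\frac x{2\theta}+\frac{x^2}{4\kappa\theta^2}+O(x^3).
\]
The left side equals $x/(2\theta)+R''(D)x^2/2+o(x^2)$. Hence $\kappa R''(D)\le1/(2\theta^2)=2R'(D)^2$.

(ii) The function $F$ is concave, and $D_\theta$ is a supergradient of $F$ at $\beta=1/(2\theta)$. So $D_\theta$ is nondecreasing in $\theta$, and $R_\theta=F(\beta)-\beta D_\theta$ is nonincreasing. For $\beta'>\beta$, Theorem~\ref{thm:main}(c) with $\theta'=1/(2\beta')$ gives
\[
\int_\beta^{\beta'}\big(D_{1/(2b)}-D_\theta\big)\,\dd b=F(\beta')-F(\beta)-(\beta'-\beta)D_\theta\le\frac{\kappa_\theta}2\Big(\log\frac{\beta'}\beta-\frac{\beta'}\beta+1\Big).
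\]
If $\kappa_\theta=0$, this is just concavity. Let $\beta'\downarrow\beta$ at a point where $D_\theta$ is differentiable. The second-order terms give $\dd D_\theta/\dd\theta\ge\kappa_\theta$. At the same point, $-\dd R_\theta/\dd\theta=\beta\,\dd D_\theta/\dd\theta\ge\kappa_\theta/(2\theta)$. Both functions are monotone and nonnegative, so integrating these bounds proves (ii).\qed

\section{Proof of Theorem~\ref{thm:rose}}\label{app:rose}

We keep the notation of Appendix~\ref{app:main}. By \eqref{eq:xi}, $tm(t)\le p$, and by Theorem~\ref{thm:main}(a), $D\le p\theta$. Suppose the first alternative fails, so that $t_nm(t_n)\to p$ for some $t_n\to\infty$.

\medskip\noindent\textbf{Step 1: Choosing the noise levels.}
For $t'<t$, observing $V^t$ is equivalent to observing $V^{t'}$ together with an independently corrupted copy of $Y$ at signal-to-noise ratio $t-t'$. Combine $\E[Y_0|V^{t'}]$ linearly with the zeroth letter of that copy. This gives $m(t)\le(1-c)^2m(t')+c^2p/(t-t')$ for all real $c$, and therefore
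\[
\frac1{m(t')}\le\frac1{m(t)}-\frac{t-t'}p .
\]
For fixed $\lambda>1$, it follows that $t'm(t')\to p$ uniformly for $t'\in[t_n/\lambda,t_n]$. By \eqref{eq:g}, the integral of $u$ over this interval is at most $p\lambda/(\theta t_n)$. The integral of $s^{-2}$ over it is $(\lambda-1)/t_n$. So some $t'$ in the interval has $t'^2u(t')\le\frac p\theta\frac\lambda{\lambda-1}$. A diagonal choice gives a sequence $t\to\infty$ along which
\[
tm(t)\to p,\qquad\limsup\E|U_0|^2\le p/\theta .
\]
Along this sequence, \eqref{eq:CS} yields
\[
\limsup\E\big|\theta U_0-(X_0-\bar Y_0)\big|^2\le p\theta-2p\theta+D\le0 .
\]
Also $\E(\xi_i+N_i)^2=1-\E\xi_i^2\to0$ by \eqref{eq:xi}. Hence, for every coordinate $i$,
\begin{equation}\label{eq:strong}
U_i\to Z_i/\theta,\qquad\xi_i\to-N_i\qquad\text{in }L^2 .
\end{equation}

\medskip\noindent\textbf{Step 2: A Stein identity.}
Let $f$ be a polynomial in finitely many coordinates with $\E[f(Z)|Y]=0$. Let $\varphi$ be bounded and $\sigma(Y)$-measurable, and put $\varphi_t=\E[\varphi|V^t]$. Then $\E[\varphi_tf(Z)\xi_i]=0$, because $\varphi_t\xi_i$ is a function of $(Y,N)$. We have $X-\bar Y=Z+\xi/\sqrt t$, and all moments of $Z$ are finite by Theorem~\ref{thm:main}(a). Taylor's formula therefore gives
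\[
f(Z)=f(X-\bar Y)-t^{-1/2}\sum_{i'}\partial_{i'}f(Z)\,\xi_{i'}+O_{L^2}(t^{-1}).
\]
Multiply by $\sqrt t\,\varphi_t\xi_i$ and take expectations. Since $\varphi_tf(X-\bar Y)$ is a function of $(X,V^t)$,
\[
0=\E\big[\varphi_tf(X-\bar Y)U_i\big]-\sum_{i'}\E\big[\varphi_t\,\partial_{i'}f(Z)\,\xi_{i'}\xi_i\big]+O(t^{-1/2}).
\]
Pass to the limit using \eqref{eq:conv}, \eqref{eq:strong} and the uniform moment bounds on $\xi$. We obtain $\E[\varphi f(Z)Z_i]=\theta\,\E[\varphi\,\partial_if(Z)]$. As $\varphi$ is arbitrary,
\[
\E[f(Z)|Y]=0\quad\Longrightarrow\quad\E[Z_if(Z)-\theta\,\partial_if(Z)\,|\,Y]=0 .
\]

\medskip\noindent\textbf{Step 3: The error is white and Gaussian.}
The hypothesis of Step 2 holds for each coordinate function. Starting from these, the operators $z_i-\theta\partial_i$ generate all nonconstant Hermite polynomials of variance $\theta$. So, given $Y$, the $Z_i$ almost surely have the joint moments of independent $\mathcal N(0,\theta)$ variables. These moments determine the law, which proves the claim about $Z$.

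Finally, $D=p\theta$ and $I(X_1^n;Y_1^n)=h(X_1^n)-\frac{np}2\log(2\pi e\theta)$. This is the SLB for every block length $n$.\qed

\section{Proof of Theorem~\ref{thm:iid}}\label{app:iid}

Steps 2 and 3 of Appendix~\ref{app:exist}, applied to one letter, give a minimizer of $I(X_0;Y_0)+\beta\E|X_0-Y_0|^2$. By the Gibbs variational principle, its output law minimizes $J_\beta$.

Let $\nu$ be any minimizer and put $c(y)=\pi_y(\Hs)$. Differentiating $J_\beta((1-s)\nu+s\delta_y)$ at $s=0$, by monotone convergence, gives Csisz\'ar's condition $c\le1$. Since $\int c\,\dd\nu=1$, we have $c=1$ $\nu$-almost everywhere. Write
\[
c(y)=e^{-\beta|y|^2}G(y),\qquad G(y)=\int e^{2\beta\ip xy}\,\pi_0(\dd x)\le e^{\beta|y|^2}.
\]
On the complexification of $\Hs$, the function $G$ is locally bounded and holomorphic along lines. So $c$ is real-analytic, and $\operatorname{supp}\nu\subset\{c=1\}$.

For $y$ in a bounded set, the integrands defining $G$ are bounded in $L^2(\pi_0)$. Hence $G$ is weakly sequentially continuous. If $c(y_n)=1$ and $y_n\to y$ weakly, then
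\[
e^{\beta|y_n|^2}=G(y_n)\to G(y)\le e^{\beta|y|^2},
\]
so $y_n\to y$ in norm. This proves the compactness assertion.

Now let $c(y)=1$. Then $c(y+h)=\int e^{2\beta\ip h{x-y}-\beta|h|^2}\pi_y(\dd x)\le1$. So $\nabla c(y)=0$, and the Hessian is $4\beta^2(\Sigma_y-\theta I)$, where $\Sigma_y$ is the covariance of $\pi_y$. If $h_n\to0$ weakly, uniform integrability gives $\ip{h_n}{\Sigma_yh_n}\to0$. Hence $\Sigma_y$ is compact. The kernel of the Hessian thus has finite dimension $k(y)$, and the Hessian is invertible on the orthogonal complement of the kernel.

Let $\Pi$ be the projection onto that complement. By the analytic implicit function theorem, the solutions of $\Pi\nabla c=0$ near $y$ form an analytic manifold of dimension $k(y)$. It contains all nearby points of $\{c=1\}$. Finally, $\theta k(y)\le\tr\Sigma_y=\int|x-y|^2\pi_y(\dd x)$, and integration against $\nu$ gives the last assertion.\qed

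\section{Details of the Examples}\label{app:ex}

\subsection{Gaussian sources}
Filter $X$ with squared gain $(1/\theta-1/\Psi)_+$, add unit white noise to get a process $A$, and put $Y_k=\E[X_k|A]$. The error is independent of $Y$ and has spectral density $\min(\Psi,\theta)$. The spectral density of $Y$ is $(\Psi-\theta)_+$. By Szeg\H o's theorem and \eqref{eq:window}, $\Ir(Y)\le\frac12\int\log^+(\Psi/\theta)$. So $Y$ is optimal by the classical formula for $R$ \cite{berger}.

Here $\Sigma$ is the Fourier multiplier $\min(\Psi,\theta)$, which gives the value of $\kappa$. The Wiener filter gives
\[
tm(t)=\int\frac{t(\Psi-\theta)_+}{1+t(\Psi-\theta)_+}\to\operatorname{Leb}\{\Psi>\theta\}.
\]
By Fubini's theorem,
\[
D_\theta=\int_0^\theta\operatorname{Leb}\{\Psi>v\}\,\dd v,\qquad R_\theta=\int_\theta^\infty\operatorname{Leb}\{\Psi>v\}\,\frac{\dd v}{2v}.
\]
If the rate is positive and $\{\Psi=\theta\}$ is null, then $2R'^2/R''=\dd D_\theta/\dd\theta=\kappa$. Finally, take $\Psi=2\theta$ on a symmetric set of measure $d\in(0,1)$ and $\Psi=\theta/2$ elsewhere. The dimension is $d$. The error spectrum is not flat, so the SLB is not tight, by Jensen's inequality.

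\subsection{The circle}
In this and the next example we use the standard fact that the condition $c\le1$ of Appendix~\ref{app:iid} is also sufficient for optimality. Indeed, Jensen's inequality gives $J_\beta(\nu)-J_\beta(\nu')\le\log\int c\,\dd\nu'$, for either distortion.

If $\nu$ is rotation invariant, then $c(y)$ is proportional to $e^{-\beta|y|^2}\mathrm I_0(2\beta|y|)$, where $\mathrm I_0,\mathrm I_1$ denote modified Bessel functions. For $\beta>1$ this function is maximal at some radius $r>0$. Let $\nu$ be uniform on the circle of radius $r$. Since $\int c\,\dd\nu=1$, we have $c\le1$, so $\nu$ is optimal.

Put $b=2\beta r$ and $\alpha=\mathrm I_1/\mathrm I_0$, so that $\alpha(b)=r$. The posterior is a von Mises law with tangential variance $\alpha(b)/b=\theta$ and radial variance $\alpha'(b)$. We have $\alpha(b)/b=\sum_n2/(b^2+j_n^2)$, where the $j_n$ are the positive zeros of the Bessel function $\mathrm J_0$. Differentiating shows that $\alpha'(b)<\alpha(b)/b$. Hence $\kappa=1$ and $D<2\theta$, and the unconditional error covariance is $(D/2)I_2$. The uniform law on a circle has rate-distortion dimension $1$ \cite{kawabata}, so Theorem~\ref{thm:main}(b) gives $\dM Y=1$.

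\subsection{Absolute error}
Let $\lambda=\frac\beta2\operatorname{Leb}|_{[-1,1]}+\frac12(\delta_{-1}+\delta_1)$. Direct integration gives
\[
\int e^{-\beta|x-y|}\lambda(\dd x)=e^{-\beta(|y|-1)_+}.
\]
Let $Y_0$ have the uniform law $\nu$ on $[-1,1]$. Given $Y_0=y$, let $X_0$ have law $e^{-\beta|x-y|}\lambda(\dd x)$. With $\Phi_\nu$ and $c$ defined for absolute error, the source law is $\mu=\Phi_\nu\lambda$. So $c$ equals the function displayed above and is at most $1$. The pair is therefore optimal. Its distortion is at most $2$, and an i.i.d.\ uniform process has dimension $1$.

\end{document}
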